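# How Many Parameters Does a Solution-Sampler Need? Nearly Tight Bounds for Benign Landscapes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Caramanis, Fotakis, Kalavasis, Kontonis and Tzamos showed that many combinatorial problems have solution generators with polynomially many parameters and a benign policy-gradient landscape. We ask for the smallest possible number of parameters. We allow every smooth parameterization and every regularizer, and require all approximate second-order critical points to be $\epsilon$-optimal. Up to logarithmic factors, the answer is $\min\{n/\epsilon^2,n^2\}$ for Max-Cut and $\min\{n^{\lceil k/2\rceil}/\epsilon^2,n^k\}$ for Max-$k$-CSP. For bipartite matching and the Traveling Salesman Problem it is $n^2$ at every non-trivial accuracy. The upper bounds use a low-rank softmax model of the instance. The lower bounds are unconditional, and come from planting a solution inside a spectrahedron of exponentially small Gaussian measure.

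## 1 Introduction

A solution generator is a parametric distribution over the solutions of a combinatorial problem, trained by gradient steps on its expected cost. For Max-Cut, Caramanis et al. [CFKKT23] compare two such models. Product distributions have $n$ parameters and bad local minima. A regularized mixture of two Ising models has $\Theta(n^2)$ effective parameters and no bad stationary points. In general, their construction uses one parameter for each feature of a solution.

This leaves a wide gap. An optimal cut takes only $n$ bits to describe, so expressiveness cannot explain a need for more parameters. They could only be needed to provide directions of escape from bad points. We determine how many are needed for that purpose.

### 1.1 Our Framework

A problem consists of a finite solution space $S$, a convex set of instances $\mathcal C\subseteq\mathbb R^m$, and a cost $L(s;c)=\langle c,\psi(s)\rangle\in[-1,1]$. We write $\mathrm{opt}(c)=\min_sL(s;c)$.

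A *generator with $d$ parameters* is a family of distributions $p(w)$ on $S$, indexed by $w\in\mathbb R^d$, together with a regularizer $R(w)$. Its loss and its training objective are
$$\mathcal L_c(w)=\mathbf E_{s\sim p(w)}L(s;c),\qquad F_c(w)=\mathcal L_c(w)+R(w).$$
Neither $p$ nor $R$ depends on $c$, which enters only through the costs of solutions. This is the unknown-weights setting of [CFKKT23]. An unrestricted generator that could read $c$ would need no training.

**Definition 1 (Critical Point).** A point $w$ is *$\delta$-critical* for $F$ if $\|\nabla F(w)\|\le\delta$ and $\nabla^2F(w)\succeq-\delta I$.

**Definition 2 (Benign Generator).** A generator is *$(\epsilon,K)$-benign* if, for every $c\in\mathcal C$:

1. the gradient and Hessian of $F_c$ are $K$-Lipschitz, and $F_c(0)-\inf F_c\le K$;
2. every $1/K$-critical point $w$ of $F_c$ satisfies $\mathcal L_c(w)\le\mathrm{opt}(c)+\epsilon$.

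Under Item 1, perturbed gradient descent finds a $1/K$-critical point in $\mathrm{poly}(K,\log d)$ steps with high probability [JGNKJ17]. So a benign generator with polynomial $K$ is complete and efficiently optimizable in the sense of [CFKKT23]. Increasing $K$ weakens the definition, and we assume $K\ge n$, where $n$ is the size parameter of the problem.

**Question 1.** *What is the least number of parameters of an $(\epsilon,\mathrm{poly}(n/\epsilon))$-benign generator?*

### 1.2 Our Results

**Our Contributions.** We answer Question 1 up to logarithmic factors. The answer has three consequences.

- Max-Cut has a benign generator with approximation ratio $0.99$ and only $O(n\log n)$ parameters. A nearly quadratic count becomes necessary at accuracy about $n^{-1/2}$.
- Maximum-weight bipartite matching needs nearly $n^2$ parameters even for ratio $0.01$, although it is solvable in polynomial time.
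- For Max-$k$-CSP at constant accuracy, the exponent is $\lceil k/2\rceil$. Comparing the $d^2$ entries of a Hessian with the $n^k$ unknown weights would suggest $k/2$. In fact arity three is as expensive as arity four.

The problems are defined in Section 2. Throughout, $n$ is large, and constants may depend on $k$ and $\epsilon_0$.

**Theorem 1.** *Fix $k$ and $\epsilon_0<1$, and let $0<\epsilon\le\epsilon_0$. Each problem below has an $(\epsilon,\mathrm{poly}(n/\epsilon))$-benign generator with $d$ as in the middle column. For every $K\ge n$, every $(\epsilon,K)$-benign generator satisfies the bound in the last column.*

| Problem | Sufficient $d$ | Necessary $d\log K$ |
|---|---|---|
| Max-Cut, Max-2-CSP | $O\big(\min\{\frac{n\log n}{\epsilon^2},\,n^2\}\big)$ | $\Omega\big(\min\{\frac{n}{\epsilon^2\log^4n},\,\frac{n^2}{\log^3n}\}\big)$ |
| Max-$k$-CSP, $k\ge3$ | $O\big(\min\{\frac{n^{\lceil k/2\rceil}\log n}{\epsilon^2},\,n^k\}\big)$ | $\Omega\big(\min\{\frac{n^{\lceil k/2\rceil}}{\epsilon^2\log^kn},\,n^k\}\big)$ |
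| Bipartite matching, TSP | $O(n^2)$ | $\Omega(n^2/\log^3n)$ |

The savings rely on saddle points. If all stationary points must be good, as in [CFKKT23], then essentially no compression is possible.

**Proposition 1 (Saddles Are Necessary).** *Suppose a generator for Max-$k$-CSP satisfies Item 1, and that $\|\nabla F_c(w)\|\le1/K$ always implies $\mathcal L_c(w)\le\mathrm{opt}(c)+\epsilon$. Then $d\ge(1-\epsilon)\sum_{j=1}^k\binom nj-1$.*

**Remark 1 (Scope).** The lower bounds assume nothing about the architecture or its running time. They produce a bad approximate second-order critical point. We do not claim that it is a local minimum, or that a particular initialization reaches it. The upper bounds, like those of [CFKKT23], use Gibbs distributions that may be hard to sample.

### 1.3 Related Work

**Low-Rank Landscapes.** The closest results concern the rank-$r$ Burer–Monteiro factorization of the Max-Cut semidefinite relaxation. It is benign for generic costs above rank about $\sqrt{2n}$, and for all costs above rank $n/2$ [BVB18]. Both thresholds are tight [WW20, OSV22]. At smaller rank its local optima approximate the relaxation [Mon16, MMMO17], and we borrow from these two papers the idea of averaging the Hessian over rank-one directions. These results treat one parameterization, and their benchmark is the relaxation. Theorem 1 ranges over all parameterizations, and its benchmark is the combinatorial optimum.

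Levin, Kileel and Boumal [LKB22] characterize when a parameterization maps critical points to stationary points. Proposition 1 is a quantitative relative of their first-order obstruction. We know of no earlier superlinear lower bound for these problems that covers arbitrary parameterizations and second-order points.

**Succinct Models of Graphs.** Cuts can be approximated by sparsifiers with $\tilde O(n/\epsilon^2)$ edges [BK96]. They can also be approximated by models built from a few cuts, through weak regularity [FK99] or multiplicative weights [HR10]. The latter motivates our softmax model. What we add is that *every* critical point gives a good model.

**Extended Formulations.** Lower bounds for semidefinite formulations [LRS15], now exponential for Max-3-XOR [KL26, PP26], concern one program that serves all instances. A landscape supplies a different matrix inequality at each $w$, and each of them need only serve an exponentially small fraction of the instances. We handle this with a symmetrization argument of Milman and Pajor [MP00]. Our last step is in the spirit of quiet planting [BBKMW21].

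## 2 Combinatorial Applications

**Max-Cut.** Here $S=\{\pm1\}^n$, the instance $c$ is a probability vector on pairs, and $L(s;c)=\sum_{i<j}c_{ij}s_is_j$. The cut has weight $(1-L)/2$. Error $\epsilon$ implies approximation ratio $1-\epsilon$, and ratio $1-\epsilon/2$ implies error $\epsilon$.

**Max-$k$-CSP.** The cost is a convex combination of $\pm1$-valued predicates, each on at most $k$ of the $n$ Boolean variables. Let $\chi_e(s)=\prod_{i\in e}s_i$. We work with the special case Max-$k$-XOR:
$$L(s;c)=\langle c,\chi(s)\rangle=\sum_{1\le|e|\le k}c_e\chi_e(s),\qquad\|c\|_1\le1.$$
By Parseval and Cauchy–Schwarz, every Max-$k$-CSP cost is a constant plus $2^{k/2}$ times a cost of this form. It therefore suffices to prove all bounds for Max-$k$-XOR. Max-Cut is a special case of Max-2-XOR.

**Bipartite Matching and TSP.** A solution is a perfect matching of $K_{n,n}$, or a Hamilton cycle of $K_n$. Edge costs $c_e$ lie in $[0,1]$, and $L(s;c)=\frac1n\sum_{e\in s}c_e$. For maximum-weight matching with weights $1-c_e$, an approximation ratio $\alpha$ implies error at most $1-\alpha$. So Theorem 1 applies to every constant ratio.

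## 3 Optimization Landscape

We keep one idea of [CFKKT23]: a small, nearly uniform mixture component can measure the instance while a Gibbs component produces good solutions. Two obstacles arise when we compress the model.

**Obstacle I: The Instance Does Not Fit.** With $d\ll m$ parameters we cannot store $c$, and the gradient detects only $d$ linear functions of it.

**Solution I: Testing Solutions by Curvature.** We fit a low-rank softmax model $\hat c$ to $c$. Any solution whose cost is estimated badly then gives a direction of negative curvature.

Call a function *tame* if it and its partial derivatives of order at most three are bounded by $\mathrm{poly}(n/\epsilon)$, uniformly in $c$ and $s$.

**Definition 3 (Probe).** A *probe* with parameter $\theta\in\mathbb R^{d_0}$ consists of distributions $\nu(\theta)$ on $S$, a regularizer $R_0(\theta)$ and scores $\hat L(s;\theta)$, all independent of $c$, with two properties.

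1. The scores and $\ell_c(\theta)=\mathbf E_{s\sim\nu(\theta)}L(s;c)+R_0(\theta)$ are tame.
2. For some $\delta=1/\mathrm{poly}(n/\epsilon)$, at every $\delta$-critical point of every $\ell_c$, the function $s\mapsto L(s;c)-\hat L(s;\theta)$ is uniformly within $\epsilon/8$ of a constant.

**Proposition 2 (Small Probes).** *Max-$k$-XOR has a probe with $O(n^{\lceil k/2\rceil}\epsilon^{-2}\log n)$ parameters. Every problem with $m\le\mathrm{poly}(n)$ has a probe with at most $m$ parameters.*

**Obstacle II: The Gibbs Component Interferes.** The derivatives of a low-temperature Gibbs component can dominate those of the probe. In [CFKKT23], a covariance identity makes both components push toward the same point. We have no such identity for a nonlinear model.

**Solution II: Two Copies and a Concave Switch.** We use two copies of the probe, and a trainable weight that chooses between their Gibbs distributions. A concave penalty forces this weight close to $0$ or $1$ at every critical point. The idle copy then feels almost only its probe, so it is accurate. The active copy must be nearly as good, since otherwise the weight would move.

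**Proposition 3 (From Probes to Generators).** *If $d_0,\log|S|\le\mathrm{poly}(n/\epsilon)$, a probe with $d_0$ parameters yields an $(\epsilon,\mathrm{poly}(n/\epsilon))$-benign generator with $2d_0+1$ parameters.*

These two propositions give all the upper bounds of Theorem 1. They are proved in Appendix C.

## 4 No Much Smaller Sampler Is Benign

For fixed $w$, the gradient and Hessian of $F_c$ are affine in $c$. The instances for which $w$ is critical therefore form a spectrahedron. By smoothness, some $w$ is critical for a Gaussian instance with probability $e^{-O(d\log K)}$. We show that the corresponding spectrahedron has a center from which one can move far in many directions.

Below, $\gamma$ is the standard Gaussian measure on $\mathbb R^M$. We define $F_c$ for all $c\in\mathbb R^m$ by the same formula as before.

**Proposition 4 (Undetected Perturbations).** *Consider an $(\epsilon,K)$-benign generator. Let $M\ge4$ and $\kappa=8d\log(KM)$. Let $c:\mathbb R^M\to\mathbb R^m$ be affine, with $c(g)\in\mathcal C$ whenever $\|g\|\le1/M$. Let $B$ be closed and convex with $\gamma(B)\ge3/4$.*

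*Then there are $w\in\mathbb R^d$, $z\in B$, an orthogonal projection $P$ on $\mathbb R^M$, and symmetric matrices $H_1,\dots,H_M$ of order $2d+1+M$, such that*
$$\|z\|^2\le2\kappa,\qquad\operatorname{tr}(I-P)\le21\kappa,\qquad\sum_eH_e^2\preceq4I,\qquad\sum_e\|H_e\|^2\le33\kappa.$$
*Moreover, whenever $\|\sum_ex_eH_e\|\le1$, we have $\|x-Px\|_\infty\le1$, and $w$ is $1/K$-critical for $F_{c(z+Px)}$.*

The proof is in Appendix D. In Appendix E we let $x$ encode a random planted solution. Matrix concentration shows that $w$ remains critical, while the planted solution is much better than those drawn from $p(w)$.

## 5 Conclusion

Allowing strict saddles reduces the exponent for constraint satisfaction from $k$ to $\lceil k/2\rceil$. It saves at most logarithmic factors for matchings and tours. The exact logarithmic factors remain open, as does the effect of higher derivatives.

**Open Question 1.** *How many parameters does Max-$k$-CSP need if only approximate $q$-th order critical points, for a fixed $q\ge3$, must be near-optimal?*

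## References

- [AK04] B. Awerbuch, R. Kleinberg. Adaptive routing with end-to-end feedback. STOC 2004.
- [BBKMW21] A. Bandeira, J. Banks, D. Kunisky, C. Moore, A. Wein. Spectral planting and the hardness of refuting cuts, colorability, and communities in random graphs. arXiv:2008.12237.
- [BK96] A. Benczúr, D. Karger. Approximating $s$-$t$ minimum cuts in $\tilde O(n^2)$ time. STOC 1996.
- [BLNH24] A. Bandeira, K. Lucca, P. Nizić-Nikolac, R. van Handel. Matrix chaos inequalities and chaos of combinatorial type. arXiv:2412.18468.
- [BVB18] N. Boumal, V. Voroninski, A. Bandeira. Deterministic guarantees for Burer–Monteiro factorizations of smooth semidefinite programs. arXiv:1804.02008.
- [CFKKT23] C. Caramanis, D. Fotakis, A. Kalavasis, V. Kontonis, C. Tzamos. Optimizing solution-samplers for combinatorial problems. arXiv:2310.05309.
- [ER64] P. Erdős, A. Rényi. On random matrices. Publ. Math. Inst. Hungar. Acad. Sci., 1964.
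- [FK99] A. Frieze, R. Kannan. Quick approximation to matrices and applications. Combinatorica, 1999.
- [HR10] M. Hardt, G. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. FOCS 2010.
- [JGNKJ17] C. Jin, R. Ge, P. Netrapalli, S. Kakade, M. Jordan. How to escape saddle points efficiently. ICML 2017.
- [KL26] P. Kothari, A. Lin. Exponential lower bounds on semidefinite programming relaxations for CSPs. arXiv:2612.02300.
- [LKB22] E. Levin, J. Kileel, N. Boumal. The effect of smooth parametrizations on nonconvex optimization landscapes. arXiv:2207.03512.
- [LRS15] J. Lee, P. Raghavendra, D. Steurer. Lower bounds on the size of semidefinite programming relaxations. STOC 2015.
- [MMMO17] S. Mei, T. Misiakiewicz, A. Montanari, R. Oliveira. Solving SDPs for synchronization and MaxCut problems via the Grothendieck inequality. COLT 2017.
- [Mon16] A. Montanari. A Grothendieck-type inequality for local maxima. arXiv:1603.04064.
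- [MP00] V. Milman, A. Pajor. Entropy and asymptotic geometry of non-symmetric convex bodies. Adv. Math., 2000.
- [OSV22] L. O'Carroll, V. Srinivas, A. Vijayaraghavan. The Burer–Monteiro SDP method can fail even above the Barvinok–Pataki bound. arXiv:2211.12389.
- [Pós76] L. Pósa. Hamiltonian circuits in random graphs. Discrete Math., 1976.
- [PP26] N. Pelleriti, S. Pokutta. Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence. arXiv:2612.35578.
- [Tro15] J. Tropp. An introduction to matrix concentration inequalities. Found. Trends Mach. Learn., 2015.
- [WW20] I. Waldspurger, A. Waters. Rank optimality for the Burer–Monteiro factorization. arXiv:1812.03046.

## A Preliminaries and Notation

Logarithms are natural. Unmarked norms are Euclidean or operator norms, and $\mathbf 1_e$ is a standard basis vector. We set
$$h=\lceil k/2\rceil,\qquad\eta=(1-\epsilon_0)/10.$$
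We use Prékopa's theorem that marginals of log-concave functions are log-concave, and two matrix inequalities. The second goes back to Haagerup and Pisier.

**Lemma 1** ([Tro15, Theorem 6.1.1]). *Let $Z_e$ be independent, centered, symmetric matrices of order $D$, with $\|Z_e\|\le b$ and $\|\sum_e\mathbf EZ_e^2\|\le v$. Then*
$$\mathbf E\Big\|\sum_eZ_e\Big\|\le\sqrt{2v\log(2D)}+\tfrac13b\log(2D).$$

**Lemma 2** ([BLNH24, Theorem 2.4]). *Let $H_e$, $e\in[n]^k$, be matrices of order $D$. For $I\subseteq[k]$, let $H^I$ be the block matrix with $H_e$ in block row $e_I$ and block column $e_{[k]\setminus I}$. For independent uniform $s^1,\dots,s^k\in\{\pm1\}^n$,*
$$\mathbf E\Big\|\sum_es^1_{e_1}\cdots s^k_{e_k}H_e\Big\|\le O\big(\log^{k/2}(D+n)\big)\max_I\|H^I\|.$$

## B The Proof of Proposition 1

Restrict to Max-$k$-XOR, so that $m=\sum_{j=1}^k\binom nj$. The function $F_0=R$ is bounded below, so some $w$ has $\|\nabla R(w)\|\le1/K$.

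Let $P$ project onto $\{c:\mathcal L_c(w)=0,\ \nabla\mathcal L_c(w)=0\}$, a subspace of codimension at most $d+1$. The characters are orthonormal, so $\mathbf E_s\|P\chi(s)\|^2=\operatorname{tr}P$. Choose $s$ with $\|P\chi(s)\|^2\ge m-d-1$, and put $c=-P\chi(s)/m$.

Then $\|c\|_1\le1$, $\nabla F_c(w)=\nabla R(w)$ and $\mathcal L_c(w)=0$. Hence $\epsilon\ge-L(s;c)\ge(m-d-1)/m$. ∎

## C Compression

### C.1 Removing Box Constraints

Our probes are naturally defined on a box. We extend them to all of Euclidean space by the entrywise substitution $U=b\sin\theta$.

**Lemma 3.** *Let $f$ be tame on $[-b,b]^{d_0}$, where $1\le b,d_0\le\mathrm{poly}(n/\epsilon)$. Suppose that on this box, $\langle\nabla f(U),U\rangle\le1$ implies $\|U\|_\infty\le b/2$. Then $\tilde f(\theta)=f(b\sin\theta)$ is tame. For every inverse-polynomial $\delta$ there is an inverse-polynomial $\delta'$ with the following property. If $\theta$ is $\delta'$-critical for $\tilde f$, then $U=b\sin\theta$ is $\delta$-critical for $f$, and $\langle\nabla f(U),U\rangle\le1$.*

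*Proof.* Tameness follows from the chain rule. Write $f_i=\partial_if(U)$ and $D=\operatorname{Diag}(b\cos\theta_i)$. Then
$$\nabla\tilde f=D\nabla f,\qquad\nabla^2\tilde f=D\,\nabla^2f\,D-\operatorname{Diag}(U_if_i).$$
Let $\Lambda$ bound the second partial derivatives of $f$. If $|\cos\theta_i|\ge\delta'^{1/3}$, the gradient condition gives $U_if_i\le\delta'^{2/3}$. Otherwise the $i$-th diagonal entry of the Hessian gives $U_if_i\le\delta'+b^2\Lambda\delta'^{2/3}$.

For a small inverse-polynomial $\delta'$ we thus have $\sum_iU_if_i\le1$, and so $|\sin\theta_i|\le1/2$ for all $i$. It follows that $\|D^{-1}\|\le2$ and $|U_if_i|=|\tan\theta_i\,\partial_i\tilde f|\le\delta'$. Therefore $U$ is $8\delta'$-critical. ∎

### C.2 The Proof of Proposition 2

**The low-rank probe.** Take a left and a right copy of the family of subsets of $[n]$ of size at most $h$. This gives $N=O(n^h)$ indices. Split each $e$ with $1\le|e|\le k$ as a disjoint union of a left set $i(e)$ and a right set $j(e)$. For an $N\times N$ matrix $Y$, write $Y_e=Y_{i(e)j(e)}$. Set
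$$\lambda=\epsilon/24,\qquad\rho=\frac{1+\log(2mN)}{\lambda},\qquad r=\lceil4\rho/\lambda\rceil,\qquad b=2\sqrt\rho.$$
For $U\in\mathbb R^{N\times r}$, let $Y=UU^\top$ and $f_c(U)=\Phi(Y)$, where
$$\Phi(Y)=\log\sum_e2\cosh Y_e-\sum_ec_eY_e+\lambda\log\sum_i\exp Y_{ii}.$$
The estimate of the instance is
$$\hat c_e=\frac{\sinh Y_e}{\sum_{e'}\cosh Y_{e'}}.$$

*The gradient bounds the rows of $U$.* The function $\Phi$ is convex. Since $\|c\|_1\le1$, it satisfies $\Phi(Y)\ge\lambda\max_iY_{ii}$. Hence
$$\tfrac12\langle\nabla f_c(U),U\rangle=D\Phi(Y)[Y]\ge\Phi(Y)-\Phi(0)\ge\lambda\max_iY_{ii}-\log(2mN).$$
So $\langle\nabla f_c(U),U\rangle\le1$ implies $\max_iY_{ii}\le\rho$, and then every entry of $U$ is at most $b/2$ in absolute value. Apply Lemma 3 with $\delta=\lambda/N$. It remains to consider a $\delta$-critical $U$ with $\max_iY_{ii}\le\rho$.

*The Hessian tests every solution.* Fix $s$ and a sign. Let $\phi\in\{\pm1\}^N$ equal $\chi_i(s)$ at each left index $i$, and $\pm\chi_j(s)$ at each right index $j$. Replacing $U$ by $U+t\phi\mathbf 1_l^\top$ replaces $Y$ by
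$$Y+tZ^l+t^2\phi\phi^\top,\qquad Z^l_{ij}=\phi_iU_{jl}+\phi_jU_{il}.$$
Criticality gives, for each $l\in[r]$,
$$2D\Phi(Y)[\phi\phi^\top]+D^2\Phi(Y)[Z^l,Z^l]\ge-\delta N=-\lambda.\tag{1}$$
Here $D\Phi(Y)[\phi\phi^\top]=\pm\langle\hat c-c,\chi(s)\rangle+\lambda$.

The Hessian of a log-sum-exp is a covariance. So there are probability vectors $\pi,\pi'$, depending only on $Y$, with
$$D^2\Phi(Y)[Z,Z]\le\sum_e\pi_eZ_e^2+\lambda\sum_i\pi'_iZ_{ii}^2.$$
For all $i,j$ we have $\sum_l(Z^l_{ij})^2\le4\rho$. The second term of (1) therefore has average at most $8\rho/r\le2\lambda$ over $l$. Using both signs, we obtain
$$|\langle\hat c-c,\chi(s)\rangle|\le3\lambda=\epsilon/8\qquad\text{for every }s.$$

*Realization.* Put $U=b\sin\theta$ and $\mu=1/(2mrb^2)$. Since $|Y_e|\le rb^2$, the formula
$$\nu(s;\theta)=2^{-n}\Big(1-\mu\sum_eY_e\chi_e(s)\Big)$$
defines a distribution. Its expected cost is $-\mu\sum_ec_eY_e$. Let $R_0$ be $\mu$ times the other two terms of $\Phi$, and let $\hat L(s;\theta)=\langle\hat c,\chi(s)\rangle$. Then $\ell_c(\theta)=\mu f_c(b\sin\theta)$. This is a probe with $Nr=O(n^h\epsilon^{-2}\log n)$ parameters.

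**The general probe.** We use a barycentric spanner [AK04]. Fix $s_0\in S$. Among the vectors $\psi(s)-\psi(s_0)$, choose a basis of their span of maximum volume. Let it correspond to $s_1,\dots,s_{m'}$, where $m'\le m$. By Cramer's rule there are coefficients $|a_j(s)|\le1$, independent of $c$, such that
$$L(s;c)=L(s_0;c)+\sum_ja_j(s)y_j,\qquad y_j=L(s_j;c)-L(s_0;c)\in[-2,2].$$
Let $f_c(U)=\frac12\|U\|^2-\langle y,U\rangle$. If $\langle\nabla f_c(U),U\rangle\le1$, then $\|U\|\le2\sqrt m+1$. So Lemma 3 applies with $b=4\sqrt m+2$ and $\delta=\epsilon/(8\sqrt m)$. A $\delta$-critical $U$ has $\|U-y\|\le\delta$, so $\hat L(s;\theta)=\sum_ja_j(s)U_j$ has the required accuracy.

To define $\nu$, start from the uniform distribution on $s_0,\dots,s_{m'}$. For each $j\ge1$, move signed mass $\mu U_j$ from $s_j$ to $s_0$, where $\mu=1/(b(m+1)^2)$. With $R_0=\mu\|U\|^2/2$, the function $\ell_c$ equals $\mu f_c(b\sin\theta)$ up to a constant. ∎

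### C.3 The Proof of Proposition 3

Let $q(s;\theta)\propto\exp(-\beta\hat L(s;\theta))$, where $\beta=4\log|S|/\epsilon$. By the Gibbs variational principle, the expected score under $q(\theta)$ is within $\epsilon/4$ of the minimum score. Thus, at every $\delta$-critical point $\theta$ of $\ell_c$,
$$\mathbf E_{s\sim q(\theta)}L(s;c)\le\mathrm{opt}(c)+\epsilon/2.\tag{2}$$
Let $w=(\theta_1,\theta_2,\varphi)$, $t=\sin^2\varphi$ and $\alpha=\epsilon/10$. Define
$$p(w)=(1-\alpha)\big[(1-t)q(\theta_1)+tq(\theta_2)\big]+\tfrac\alpha2\big[\nu(\theta_1)+\nu(\theta_2)\big],$$
$$R(w)=\tfrac\alpha2\big[R_0(\theta_1)+R_0(\theta_2)\big]+\alpha t(1-t).$$
With $J(\theta)=(1-\alpha)\mathbf E_{s\sim q(\theta)}L(s;c)$, the objective is
$$F_c=(1-t)J(\theta_1)+tJ(\theta_2)+\tfrac\alpha2\big[\ell_c(\theta_1)+\ell_c(\theta_2)\big]+\alpha t(1-t).$$
The derivatives of $J$ are fixed polynomials in $\beta$ and in Gibbs moments of $L$ and of the derivatives of $\hat L$. So $J$ and $F_c$ are tame, and Item 1 holds for every sufficiently large polynomial $K$.

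Let $w$ be $1/K$-critical. By symmetry assume $t\le1/2$. Put $x=|\sin2\varphi|$ and $y=J(\theta_2)-J(\theta_1)+\alpha(1-2t)$. The first two derivatives in $\varphi$ give
$$x|y|\le1/K,\qquad2y(1-2t)-2\alpha x^2\ge-1/K.\tag{3}$$
Multiplying the second inequality by $x$ and using the first yields $2\alpha x^3\le3/K$. Also $x^2=4t(1-t)\ge2t$. Hence $t\le(2/(\alpha K))^{2/3}$.

The derivatives of $F_c$ in $\theta_2$ are those of $\frac\alpha2\ell_c+tJ$, and $J$ is tame. For a sufficiently large polynomial $K$, the point $\theta_2$ is therefore $\delta$-critical for $\ell_c$, and (2) holds at $\theta_2$.

We also have $t\le1/4$, so (3) gives $y\ge-1/K$. Hence $J(\theta_1)\le J(\theta_2)+\alpha+1/K$, and
$$\mathcal L_c(w)\le J(\theta_2)+2\alpha+1/K\le\mathrm{opt}(c)+\epsilon/2+3\alpha+1/K\le\mathrm{opt}(c)+\epsilon.\qquad∎$$

## D The Proof of Proposition 4

**Lemma 4 (A Net of Critical Points).** *There is a set $\mathcal N\subset\mathbb R^d$ with $|\mathcal N|\le e^\kappa/2$ that contains a $1/K$-critical point of $F_c$ whenever $c=c_0+M^2(c_1-c_0)$ with $c_0,c_1\in\mathcal C$.*

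*Proof.* We have $F_c=M^2F_{c_1}-(M^2-1)F_{c_0}$ and $|F_c-F_{c_0}|\le2M^2$. So $F_c$ satisfies Item 1 with $K_1=3M^2K$.

Let $w$ minimize $F_c(w)+\mu\|w\|^2$, where $\mu=1/(16K^2K_1)$. Then
$$\|w\|\le\sqrt{K_1/\mu}=4KK_1,\qquad\nabla F_c(w)=-2\mu w,\qquad\nabla^2F_c(w)\succeq-2\mu I.$$
Thus $w$ is $1/(2K)$-critical, and every point within distance $1/(2KK_1)$ of it is $1/K$-critical. The ball of radius $4KK_1$ has a net at this scale with at most $(1+16K^2K_1^2)^d\le e^\kappa/2$ points. ∎

**Step 1: One point serves many instances.** Let $Q_w$ be the set of $g$ for which $w$ is $1/K$-critical for $F_{c(g)}$. Then $Q_w=\{g:A(g)\succeq0\}$, where
$$A(g)=\big(\nabla^2F_{c(g)}(w)+I/K\big)\oplus\begin{pmatrix}1/K&\nabla F_{c(g)}(w)^\top\\ \nabla F_{c(g)}(w)&I/K\end{pmatrix}$$
is affine in $g$ and has order $2d+1$.

Apply Lemma 4 with $c_0=c(0)$ and $c_1=c(g/M^2)$. The sets $Q_w$, $w\in\mathcal N$, then cover the ball $\|g\|\le M$. This ball has measure at least $3/4$, so its intersection with $B$ has measure at least $1/2$. Fix $w$ such that the convex set $Q=Q_w\cap B$ has $\gamma(Q)\ge e^{-\kappa}$.

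**Step 2: Symmetrization.** Let $z\in Q$ be the mean of $\gamma$ conditioned on $Q$. Jensen's inequality gives
$$e^{\|z\|^2}\le\mathbf E\big[e^{\langle z,g\rangle}\mid g\in Q\big]\le e^{\kappa+\|z\|^2/2},$$
so $\|z\|^2\le2\kappa$.

Following [MP00], define $\omega(y)=\gamma\{v:y\pm v/\sqrt2\in Q\}$, where both signs are required. This function is log-concave by Prékopa's theorem.

For independent standard Gaussians $g,g'$, the vector $(g-g')/\sqrt2$ is standard and independent of $Y=(g+g')/2$. Hence $\mathbf E\,\omega(Y)=\gamma(Q)^2$. Conditioning on $g,g'\in Q$ reweights the law of $Y$ by $\omega/\gamma(Q)^2$ and gives it mean $z$. Jensen's inequality, first for $\log\omega$ and then for $x\log x$, gives
$$\log\omega(z)\ge\frac{\mathbf E[\omega(Y)\log\omega(Y)]}{\gamma(Q)^2}\ge\log\big(\gamma(Q)^2\big)\ge-2\kappa.$$

**Step 3: The projection.** Let $V$ be a standard Gaussian conditioned on $z\pm V/\sqrt2\in Q$, and let $\Sigma=\mathbf EVV^\top$. Let $P$ project onto the eigenvectors of $\Sigma$ with eigenvalue at least $1/2$, so that $P\preceq2\Sigma$. With $j=\operatorname{tr}(I-P)$, Jensen's inequality and Step 2 give
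$$e^{-j/4}\le\mathbf E\,e^{-\|(I-P)V\|^2/2}\le e^{2\kappa}\,2^{-j/2}.$$
Hence $j\le21\kappa$.

**Step 4: The matrices.** Write $A(z+v)=\bar A+A'(v)$ with $A'$ linear. We have $\bar A\pm A'(V)/\sqrt2\succeq0$, so $A'(V)$ vanishes on $\ker\bar A$. The support of $V$ spans $\mathbb R^M$, so every $A'(v)$ vanishes there.

Using the pseudoinverse, put $G(v)=\bar A^{-1/2}A'(v)\bar A^{-1/2}$. Then $\|G(V)\|\le\sqrt2$, and $\|G(v)\|\le1$ implies $z+v\in Q_w$.

The linear map on symmetric matrices defined by $vv^\top\mapsto G(v)^2$ preserves positive semidefiniteness. Applying it to $P\preceq2\Sigma$ gives
$$\sum_eG(P\mathbf 1_e)^2\preceq2\,\mathbf EG(V)^2\preceq4I.$$
Set $H_e=G(P\mathbf 1_e)\oplus\operatorname{Diag}((I-P)\mathbf 1_e)$. The squares of the second blocks sum to the diagonal part of $I-P$. Therefore $\sum_eH_e^2\preceq4I$, and
$$\sum_e\|H_e\|^2\le\operatorname{tr}\sum_eH_e^2\le4(2d+1)+21\kappa\le33\kappa.$$
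Finally, $\sum_ex_eH_e=G(Px)\oplus\operatorname{Diag}(x-Px)$, which proves the last assertion. ∎

## E Applications to Combinatorial Problems

In every application $M\le\mathrm{poly}(n)$, so $\kappa=O(d\log K)$. It suffices to bound $\kappa$ from below.

### E.1 Planting a Parity Instance

Let $E$ be a $k$-partite, $k$-uniform hypergraph with $M$ edges on at most $v\le n$ variables. Call it *$\Delta$-thin* if any $h$ variables lie together in at most $\Delta$ edges.

In this appendix $\chi(s)=(\chi_e(s))_{e\in E}$ and $\|g\|_*=\max_s|\langle g,\chi(s)\rangle|$. Put $\rho=2\sqrt{\log M}$. Union bounds give
$$\gamma\{\|g\|_*>2\sqrt{vM}\}\le2^{v+1}e^{-2v},\qquad\gamma\{\|g\|_\infty>\rho\}\le2/M.\tag{4}$$

**Lemma 5 (Planting).** *In Proposition 4, index the coordinates by a $\Delta$-thin $E$, and suppose $\kappa\le M$. Let $t_0=1/(C_k\sqrt\Delta\log^{k/2}n)$ for a suitable constant $C_k\ge1$. For every $t\in[0,t_0]$ and every distribution $\mu$ on assignments, there is $g$ such that:*

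1. *$w$ is $1/K$-critical for $F_{c(g)}$;*
2. *$\|g-z\|\le t\sqrt M$ and $\|g-z\|_\infty\le2$;*
3. *$\mathbf E_{s\sim\mu}\langle g,\chi(s)\rangle-\min_s\langle g,\chi(s)\rangle\ge t(M-63\kappa)-2\|z\|_*$.*

*Proof.* Put $H_e=0$ for $e\notin E$. If $|I|\ge h$, each block row of $H^I$ has at most $\Delta$ nonzero blocks. For a block vector $y$, Cauchy–Schwarz and $\sum_eH_e^2\preceq4I$ give
$$\|H^Iy\|^2\le\Delta\sum_e\|H_e\,y_{e_{[k]\setminus I}}\|^2\le4\Delta\|y\|^2.$$
If $|I|<h$, its complement has size at least $h$, and the same bound follows by transposition. By Lemma 2, a uniform $s$ satisfies
$$\mathbf E\Big\|\sum_e\chi_e(s)H_e\Big\|=O(\sqrt\Delta\log^{k/2}n).$$
Also $\mathbf E\|(I-P)\chi(s)\|^2=\operatorname{tr}(I-P)\le21\kappa$. By Markov's inequality, some $s^*$ has both
$$\Big\|\sum_e\chi_e(s^*)H_e\Big\|\le1/t_0\qquad\text{and}\qquad\|P\chi(s^*)\|^2\ge M-63\kappa.$$
By Proposition 4, both vectors $g_\pm=z\pm tP\chi(s^*)$ satisfy the first two claims.

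Negating the variables of one part negates $\chi(s^*)$. So for both signs,
$$\min_s\langle g_\pm,\chi(s)\rangle\le\|z\|_*-t(M-63\kappa).$$
The two values $\mathbf E_\mu\langle g_\pm,\chi(s)\rangle$ have average at least $-\|z\|_*$. The sign with the larger value satisfies the third claim. ∎

### E.2 Max-$k$-CSP for $k\ge3$

Let $E$ be complete $k$-partite with parts of size $a=\lfloor n/k\rfloor$. Then $M=a^k$ and $\Delta=a^{k-h}$. If $63\kappa>\eta M$, then $\kappa=\Omega(n^k)$ and we are done. Otherwise apply Proposition 4 with
$$c(g)=\sigma g,\qquad\sigma=\frac{\eta}{\sqrt{2\kappa M}},\qquad B=\{\|g\|_*\le2\sqrt{nM}\}.$$
A typical $c(g)$ may lie far outside $\mathcal C$, but the center does not, since $\|\sigma z\|_1\le\sigma\sqrt M\|z\|\le\eta$. In particular,
$$\sigma\|z\|_*\le\min\{\eta,\ 2\sigma\sqrt{nM}\}.$$
Let $\tau=\min\{1-\eta,\ \sigma Mt_0\}$. Apply Lemma 5 with $t=\tau/(\sigma M)$ and $\mu=p(w)$. The resulting instance belongs to $\mathcal C$, because $\|\sigma g\|_1\le\eta+\tau\le1$. Benignness gives
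$$\epsilon\ge(1-\eta)\tau-2\sigma\|z\|_*.$$
If $\tau=1-\eta$, the right side is at least $1-4\eta>\epsilon_0$, which is impossible. Therefore
$$\tau=\sigma\sqrt M\cdot\frac{a^{h/2}}{C_k\log^{k/2}n}.$$
As $h\ge2$, we have $\sigma\sqrt{nM}=o(\tau)$, so $\epsilon\ge\tau/2$. Substituting $\sigma\sqrt M=\eta/\sqrt{2\kappa}$ gives $\kappa=\Omega(n^h/(\epsilon^2\log^kn))$. ∎

### E.3 Maximum Cut

The previous argument needs $h\ge2$. For Max-Cut we instead embed a 3-XOR instance that has few variables but $\Theta(n)$ distinct pairs in its first two positions. We begin with a simple bound that covers large $\epsilon$.

**A linear bound.** Assume $n$ is even, ignoring one vertex otherwise. For a balanced $x\in\{\pm1\}^n$, let $c^x$ be uniform on the pairs that $x$ separates. Then $\mathrm{opt}(c^x)=-1$, and
$$L(s;c^x)=\frac{(\sum_is_i)^2-\langle s,x\rangle^2}{n^2}.$$
By Lemma 4 with $M=4$, some $w\in\mathcal N$ is $\epsilon_0$-optimal for $c^x$. It satisfies $\mathbf E_{p(w)}\langle s,x\rangle^2\ge10\eta n^2$, and hence
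$$\Pr_{s\sim p(w)}[\langle s,x\rangle^2\ge\eta n^2]\ge9\eta.$$
For fixed $s$, Hoeffding's inequality shows that at most $2^{n+1}e^{-\eta n/2}$ vectors $x$ have $\langle s,x\rangle^2\ge\eta n^2$. So each $w$ serves only an $e^{-\Omega(n)}$ fraction of the balanced vectors. Thus
$$d\log K=\Omega(n).\tag{5}$$

**The hypergraph.** Let $a=\lfloor\sqrt n/3\rfloor$ and $T=\lfloor a^2/(800C_3^2\log^3n)\rfloor$, so that $T\ge a$. For an integer $1\le\Delta\le T$, put
$$E=\{(i,j,l)\in[a]\times[a]\times\mathbb Z_T:\ l-i-j\in\{1,\dots,\Delta\}\bmod T\}.$$
This hypergraph is $\Delta$-thin and has $M=a^2\Delta$ edges. It has at most $3T$ variables, which we call $x_i,x'_j,x''_l$.

**The reduction.** Introduce further signs $x_0,y_{ij},y'_{ij}$. For $u\in[-1,1]^E$, consider the quadratic form
$$\Psi_u=\frac\Delta2\sum_{i,j}(x_i+x'_j+y_{ij}+2y'_{ij}-x_0)^2+\sum_{(i,j,l)\in E}u_{ijl}\,y_{ij}x''_l.$$
Decode an assignment $\xi$ of all the signs as $\pi(\xi)=x_0\cdot(x,x',x'')$. Both $\Psi_u$ and $\pi$ are invariant under global negation, so take $x_0=1$.

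If $y_{ij}=x_ix'_j$, a suitable $y'_{ij}$ makes the corresponding square vanish. Otherwise that square is at least $4$. This costs at least $2\Delta$, while the wrong sign of $y_{ij}$ saves at most $2\Delta$ in the second sum. Hence $\Psi_u(\xi)\ge\langle u,\chi(\pi(\xi))\rangle$, and equality is attainable for every value of $\pi(\xi)$.

We next remove negative coefficients. Up to a constant, $\Psi_u=\sum_{\alpha<\beta}J_{\alpha\beta}(u)\xi_\alpha\xi_\beta$, with $J$ affine in $u$. Let $W_{\alpha\beta}=\max_u|J_{\alpha\beta}(u)|$. The cross terms of each square have total absolute coefficient $28$, so $\sum W_{\alpha\beta}\le15M$.

Give each variable a twin $\bar\xi_\beta$, and add to the form
$$\sum_{\alpha<\beta}W_{\alpha\beta}\big(\xi_\alpha\xi_\beta+\xi_\alpha\bar\xi_\beta+\xi_\beta\bar\xi_\beta\big).$$
Each bracket is at least $-1$, with equality when $\bar\xi=-\xi$. All coefficients are now nonnegative and sum to at most $60M$. Add an isolated edge that brings the sum to exactly $60M$, and divide by $60M$.

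The result is a Max-Cut instance $c_u$, affine in $u$, on $4a^2+O(T)\le n$ vertices. Every cut $s$ satisfies
$$L(s;c_u)-\mathrm{opt}(c_u)\ge\frac{\langle u,\chi(\pi(s))\rangle-\min_{s'}\langle u,\chi(s')\rangle}{60M}.\tag{6}$$

**The bound.** Suppose $63\kappa\le M/2$. Extend $u\mapsto c_u$ affinely, and apply Proposition 4 with
$$c(g)=c_{g/(2\rho)},\qquad B=\{\|g\|_\infty\le\rho,\ \|g\|_*\le2\sqrt{3TM}\}.$$
By (4), $\gamma(B)\ge3/4$. Apply Lemma 5 with $k=3$, $t=t_0$, and $\mu$ the image of $p(w)$ under $\pi$. We get $\|g\|_\infty\le\rho+2\le2\rho$, so $c(g)\in\mathcal C$.

The choice of $T$ ensures $4\sqrt{3TM}\le t_0M/4$. By (6), for some constant $\zeta>0$,
$$\epsilon\ge\frac{t_0M/2-4\sqrt{3TM}}{120\rho M}\ge\frac{t_0}{480\rho}\ge\frac{\zeta}{\sqrt\Delta\log^2n}.\tag{7}$$
Now choose $\Delta=\min\{T,\lfloor\zeta^2/(2\epsilon^2\log^4n)\rfloor\}$. If $\Delta\ge1$, then (7) is false. So $\kappa>M/126=\Omega(n\Delta)$, which is the claimed bound. If $\Delta=0$, the claimed bound is $O(n)$ and follows from (5). ∎

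### E.4 Bipartite Matching and TSP

Let $M=\Theta(n^2)$ be the number of edges of the host graph, and let $\rho=2\sqrt{\log M}$. Suppose $\kappa\le\zeta M/\log^3n$ for a sufficiently small constant $\zeta$. Apply Proposition 4 with
$$c(g)_e=1-2\eta+\eta g_e/\rho,\qquad B=\{\|g\|_\infty\le\rho\}.$$
All entries of $c(z)$ lie in $[1-3\eta,1-\eta]$. Call an edge *light* if $\|H_e\|^2\le33\kappa/(\eta M)$. At most $\eta M$ edges are not light.

Form a random graph $\Gamma$ by keeping each edge independently with probability $q=(\log^2n)/n$. Put $\xi_e=\mathbb 1[e\in\Gamma]-q$ for light edges, and $\xi_e=0$ for the others. Consider three events.

1. *The perturbation is undetected: $\|\sum_e\xi_eH_e\|\le\eta/\rho$.* By Lemma 1, the expected norm is
$$O\big(\sqrt{q\log n}+\sqrt{\kappa/(\eta M)}\,\log n\big)\le\eta/(10\rho).$$
So this event has probability at least $0.9$.

2. *The generator misses $\Gamma$: $\mathbf E_{s\sim p(w)}|s\cap\Gamma|\le n\sqrt q$.* The left side has mean $nq$, so this event has probability $1-o(1)$.

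3. *$\Gamma$ contains a solution with at most $2\eta n$ edges that are not light.* When $qn/\log n\to\infty$, the graph contains a perfect matching [ER64], respectively a Hamilton cycle [Pós76], with probability $1-o(1)$. Condition on this, and choose such a solution uniformly. By symmetry, all edges of the host graph are equally likely to belong to it. So on average at most $\eta n$ of its edges are not light. By Markov's inequality, this event has probability at least $1/2-o(1)$.

Fix $\Gamma$ for which all three events hold. Let $x=-(1-4\eta)(\rho/\eta)\xi$ and $c^*=c(z+Px)$. By the first event, $w$ is $1/K$-critical for $F_{c^*}$, and
$$\|c^*-c(z)+(1-4\eta)\xi\|_\infty\le\eta/\rho=o(1).$$
Up to $o(1)$, light edges of $\Gamma$ therefore have cost in $[\eta,3\eta]$, and all other edges have cost in $[1-3\eta,1-\eta]$. In particular $c^*\in\mathcal C$.

The second event gives $\mathcal L_{c^*}(w)\ge1-3\eta-o(1)$. The third gives $\mathrm{opt}(c^*)\le5\eta+o(1)$. The gap is at least $1-8\eta-o(1)>\epsilon_0$, which contradicts benignness. Hence $\kappa=\Omega(n^2/\log^3n)$, and the proof of Theorem 1 is complete. ∎
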